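\documentclass{article}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wto}{\rightharpoonup}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\abs}{abs}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

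\begin{document}

\title{Real and complex stability radii of transport networks\\ under in-domain perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
We ask for the smallest coupling along the edges that destabilizes a transport network. The nominal network is coupled only at the boundary, and the perturbation is a time-independent zero-order term, measured by the $L^p$-norm of its spectral norm. If all components have the same speed, we express the real and the complex stability radius through volumes and principal angles, and we show that a constant perturbation is the worst case. If the speeds are constant multiples, of either sign, of a common profile, we determine the complex radius. The real radius is then bounded by a multiple of the complex one, uniformly in the boundary conditions, exactly when the speeds are pairwise distinct. For rationally independent travel times we find the best universal multiple for every $p$. It is $1$ for $p=1$, $\sqrt2$ for $1<p\le2$ and $\pi/2$ for $p=\infty$.

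\section{Introduction and main results}
The subject of this paper is the system of transport equations
\begin{align}\tag{$\Sigma^\Delta$}\label{eq:sys}
\begin{split}
\frac{\partial x}{\partial t}(\xi,t)&=-\frac{\partial}{\partial\xi}\big(\Lambda(\xi)x(\xi,t)\big)+\Delta(\xi)\Lambda(\xi)x(\xi,t),\quad t\ge0,\ \xi\in[0,1],\\
0&=K\Lambda(0)x(0,t)+L\Lambda(1)x(1,t),\quad t\ge0,
\end{split}
\end{align}
where $K,L\in\KK^{n\times n}$, $\Delta\in L^\infty([0,1];\KK^{n\times n})$ and $\KK\in\{\RR,\CC\}$. The speeds are
\[
\Lambda(\xi)=\lambda_0(\xi)T^{-1},\qquad T=\diag(\tau_1,\dots,\tau_n),\quad\tau_j\in\RR\setminus\{0\},
\]
with $\lambda_0,\lambda_0^{-1}\in L^\infty([0,1];(0,\infty))$. We put $h(\xi):=\int_0^\xi\lambda_0^{-1}$ and choose the unit of time so that $h(1)=1$. Then $|\tau_j|$ is the travel time of the $j$th component, and the sign of $\tau_j$ gives its direction.

For $T=I$ these are the networks of Hastir, Jacob and Wagener \cite{HJW}. They remove a known in-domain coefficient $P_0$ by a change of variables and then compute the stability radii under static boundary feedback. Their formulas come from the finite-dimensional ones of \cite[Sec.~5.3]{HP} and \cite{Qiu}. They name other perturbations and different speeds as directions for further work. We ask what happens when the coefficient that they remove is the uncertain one: how large must an in-domain term $\Delta$ be to destroy stability, and does it matter that $\Delta$ is real?

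The general theory does not answer this. If all bounded operators on a Hilbert space are admitted as perturbations, the complex radius is the reciprocal of the supremum of the resolvent norm on the imaginary axis, see \cite{PT}. For multiplication operators this is only a lower bound. For hyperbolic systems with source terms, Lyapunov functions give sufficient conditions \cite{BC,Gug}, and \cite{KL} shows that systems with finite extinction time stay exponentially stable under small couplings. Necessary and sufficient tests for a single given system are proved in \cite{Bal} for $2\times2$ systems and in \cite{TW} for port-Hamiltonian systems. A real radius for matrices whose phases are uncertain is studied in \cite{KMQR}. We know of no earlier formula for the radii considered here.

The closest methods come from ordinary differential equations. Sharp conditions on the integral of the norm of a coefficient matrix go back to work on boundary value problems and nonoscillation \cite{LO,Fri}. Lakos \cite[Thm.~3.1]{Lak} bounds jointly the stretching and the turning of one solution vector. That estimate is the geometric input for the complex radius. For the real radius we extend it to subspaces, and we compare the two radii by an averaging argument.

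We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $\rho$ for the spectral radius. The $L^p$-norm of $\xi\mapsto\|\Delta(\xi)\|$ is denoted by $\|\Delta\|_p$. On $L^2([0,1];\CC^n)$ let
\[
\cA_\Delta x:=-(\Lambda x)'+\Delta\Lambda x,\qquad D(\cA_\Delta):=\{x:\Lambda x\in H^1,\ K(\Lambda x)(0)+L(\Lambda x)(1)=0\}.
\]
We call \eqref{eq:sys} \emph{stable} if $\cA_\Delta$ generates an exponentially stable $C_0$-semigroup. Throughout, the nominal system $(\Sigma^0)$ is assumed to be stable. Every $\cA_\Delta$ is then a generator, being a bounded perturbation of $\cA_0$.

\begin{definition}
For $p\in[1,\infty]$ the \emph{in-domain stability radius} is
\[
r_{\KK,p}:=\inf\big\{\|\Delta\|_p:\Delta\in L^\infty([0,1];\KK^{n\times n}),\ \eqref{eq:sys}\text{ is not stable}\big\},
\]
with $\inf\emptyset=\infty$. Whenever $r_{\RR,p}$ appears, $K$ and $L$ are real.
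\end{definition}

We begin with $T=I$. Then $K$ is invertible and $A:=-K^{-1}L$ satisfies $\rho(A)<1$ \cite[Props.~1.2 and 2.5]{HJW}. If the columns of $V$ are an orthonormal basis of a $k$-dimensional subspace $E$, the matrix $A$ multiplies volumes in $E$ by $\vol(A|E):=\det(V^*A^*AV)^{1/2}$. Suppose that $A$ is injective on $E$. Let $\varphi_1\le\dots\le\varphi_k$ in $[0,\pi/2]$ be the principal angles between $E$ and $AE$, let $\ell:=-\log\vol(A|E)$, and set
\begin{equation}\label{eq:delta}
\delta(E):=\min\Big\{r\ge\varphi_k:\ \sum_{j=1}^k\sqrt{r^2-\varphi_j^2}\ge\ell\Big\}.
\end{equation}
Only lines and planes will be needed. For the line spanned by a unit vector $v$,
\[
\delta(E)^2=\Big(\log^+\frac1{|Av|}\Big)^2+\Big(\arccos\frac{|v^*Av|}{|Av|}\Big)^2,
\]
where $\log^+:=\max(\log,0)$. For a plane, $\delta(E)=\varphi_2$ if $\ell\le(\varphi_2^2-\varphi_1^2)^{1/2}$, and otherwise
\[
\delta(E)=\frac1{2\ell}\sqrt{\big(\ell^2+(\varphi_2+\varphi_1)^2\big)\big(\ell^2+(\varphi_2-\varphi_1)^2\big)}.
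\]
Let $\cE_\CC$ consist of the complex lines in $\CC^n$, and $\cE_\RR$ of the lines and planes in $\RR^n$, on which $A$ is injective.

\begin{theorem}\label{thm:equal}
Let $T=I$ and $p\in[1,\infty]$. If $A=0$, then $r_{\KK,p}=\infty$. Otherwise
\[
r_{\KK,p}=\min_{E\in\cE_\KK}\delta(E),
\]
and the radius is attained by a normal matrix $\Delta$ that does not depend on $\xi$. Its rank is at most $2$ for $\KK=\CC$ and at most $4$ for $\KK=\RR$.
\end{theorem}

In particular, if such a network tolerates all constant couplings of norm at most $r$, it tolerates all couplings with $\int_0^1\|\Delta\|\le r$. The theorem also covers a nominal term $P_0\ne0$, provided that the perturbation is measured after the change of variables of \cite{HJW}, see Remark~\ref{rem:P0}.

For general $T$, let $\TT^n$ be the group of diagonal unitary matrices and let $\GG\subset\TT^n$ be the closure of $\{e^{-i\omega T}:\omega\in\RR\}$. For $a,b\in\CC^n\setminus\{0\}$ put $\abs a:=(|a_1|,\dots,|a_n|)^\top$ and
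\[
d(a,b):=\bigg[\Big(\log\frac{|b|}{|a|}\Big)^2+\Big(\arccos\frac{\Re a^*b}{|a||b|}\Big)^2\bigg]^{1/2}.
\]

\begin{theorem}\label{thm:complex}
For every $T$, the radius $r_\CC:=r_{\CC,p}$ is independent of $p\in[1,\infty]$, and
\begin{equation}\label{eq:rC}
r_\CC=\inf\{d(a,b):a,b\ne0,\ g\in\GG,\ Ka+Lgb=0\}.
\end{equation}
If $\tau_1,\dots,\tau_n$ are rationally independent, then
\begin{equation}\label{eq:rCind}
r_\CC=\inf\{d(\abs a,\abs b):a,b\ne0,\ Ka+Lb=0\}.
\end{equation}
These two infima are attained when they are finite.
\end{theorem}

Clearly $r_\CC\le r_{\RR,p}$. In finite dimensions the quotient of the real and the complex stability radius can be arbitrarily large \cite[Sec.~5.3]{HP}. Our last main result shows that, for a fixed set of speeds, this happens here only if two of them coincide. With $1/p+1/q=1$ let
\[
\kappa_1:=1,\qquad\kappa_p:=\sqrt2\quad(1<p\le2),\qquad\kappa_p:=\Big(\frac1{2\pi}\int_0^{2\pi}|\cos\theta|^q\,d\theta\Big)^{-1/q}\quad(2\le p\le\infty).
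\]
Note that $\kappa_p\le\kappa_\infty=\pi/2$.

\begin{theorem}\label{thm:ratio}
Let $p\in[1,\infty]$.
\begin{enumerate}
\item[(a)] Fix $\lambda_0$ and $T$. There is a constant $C$ such that $r_{\RR,p}\le Cr_\CC$ for all real $K,L$ with $(\Sigma^0)$ stable if and only if $\tau_1,\dots,\tau_n$ are pairwise distinct. In that case one may take $C=4n\|T\|\|T^{-1}\|$.
\item[(b)] If $\tau_1,\dots,\tau_n$ are rationally independent, then
\[
r_\CC\le r_{\RR,p}\le\kappa_p\,r_\CC.
\]
In particular, $r_{\RR,1}$ is given by \eqref{eq:rCind}. No smaller constant than $\kappa_p$ is valid for all $n$ and all such systems.
\end{enumerate}
\end{theorem}

As a consequence, the real radius of a network with $T=I$ can drop by an arbitrarily large factor under an arbitrarily small change of one speed, see Section~\ref{sec:ex1}.

\subsection*{Outline of this paper}
Section~\ref{sec:axis} reduces the radii to eigenvalues on the imaginary axis. Section~\ref{sec:ode} contains the inequality between volumes and angles. Theorems~\ref{thm:equal} and~\ref{thm:complex} are proved in Section~\ref{sec:formulas}, and Theorem~\ref{thm:ratio} in Section~\ref{sec:ratio}. Examples and open questions follow in Sections~\ref{sec:ex} and~\ref{sec:persp}.

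\section{Reduction to the imaginary axis}\label{sec:axis}
For $\Gamma\in L^\infty([0,1];\CC^{n\times n})$ let $\Phi(\Gamma):=X(1)$, where $X'=\Gamma X$ and $X(0)=I$. Gronwall's inequality gives
\begin{equation}\label{eq:gronwall}
\|X(\xi)X(\eta)^{-1}\|\le e^{\|\Gamma\|_1},\qquad
\|\Phi(\Gamma)-\Phi(\tilde\Gamma)\|\le e^{\|\Gamma\|_1+\|\tilde\Gamma\|_1}\|\Gamma-\tilde\Gamma\|_1.
\end{equation}
We denote weak$^*$ convergence in $L^\infty$ by $\wto$. If $\Gamma_\nu\wto\Gamma$, then $\Phi(\Gamma_\nu)\to\Phi(\Gamma)$. Indeed, the $X_\nu$ are uniformly Lipschitz, and every uniform limit point solves $X(\xi)=I+\int_0^\xi\Gamma X$.

The substitution $w=\Lambda x$ shows that the eigenvalues of $\cA_\Delta$ are the zeros of the entire function
\[
\chi_\Delta(s):=\det\big(K+L\Phi(\Delta-s\Lambda^{-1})\big).
\]
Let $g_\omega(\xi):=e^{i\omega h(\xi)T}\in\TT^n$. Since $g_\omega'=i\omega\Lambda^{-1}g_\omega$, the substitution $z=g_\omega w$ gives
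\begin{equation}\label{eq:gauge}
\Phi\big(\Delta-(i\omega+\sigma)\Lambda^{-1}\big)=e^{-i\omega T}\,\Phi\big(g_\omega\Delta g_\omega^*-\sigma\Lambda^{-1}\big),\qquad\omega\in\RR,\ \sigma\in\CC.
\end{equation}

\begin{lemma}\label{lem:hurwitz}
Let $(\Delta_\nu)$ be bounded in $L^\infty$, let $\omega_\nu\in\RR$, and suppose that $\chi_{\Delta_\nu}(i\omega_\nu)\to0$. Along a subsequence there are real numbers $\eps_\nu\to0$ such that $\cA_{\Delta_\nu+\eps_\nu\Lambda^{-1}}$ has an eigenvalue on $i\RR$.
\end{lemma}

\begin{proof}
Pass to a subsequence with $g_{\omega_\nu}\Delta_\nu g_{\omega_\nu}^*\wto\Gamma$ and $e^{-i\omega_\nu T}\to e^{i\Theta}$, where $\Theta$ is real and diagonal. By \eqref{eq:gauge}, the entire functions $\sigma\mapsto\chi_{\Delta_\nu}(i\omega_\nu+\sigma)$ are locally uniformly bounded. They converge pointwise, hence locally uniformly, to
\[
\det\big(K+Le^{i\Theta}\Phi(\Gamma-\sigma\Lambda^{-1})\big)=\chi_{\tilde\Gamma}(\sigma),\qquad\tilde\Gamma(\xi):=e^{i\xi\Theta}\Gamma(\xi)e^{-i\xi\Theta}+i\Theta.
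\]
The limit vanishes at $0$. It does not vanish identically, because $\cA_{\tilde\Gamma}$ is a generator. By Hurwitz's theorem, $\cA_{\Delta_\nu}$ has eigenvalues $i\omega_\nu+\sigma_\nu$ with $\sigma_\nu\to0$. As $\cA_{\Delta+\eps\Lambda^{-1}}=\cA_\Delta+\eps$, we may take $\eps_\nu=-\Re\sigma_\nu$.
\end{proof}

We use the Gearhart--Pr\"uss theorem \cite{Pr}: a $C_0$-semigroup on a Hilbert space is exponentially stable if and only if the resolvent of its generator exists and is uniformly bounded on the closed right half-plane. The resolvent estimate below is obtained as in \cite[Thm.~3.4]{TW}.

\begin{proposition}\label{prop:axis}
The radius $r_{\KK,p}$ is the infimum of $\|\Delta\|_p$ over all $\Delta\in L^\infty([0,1];\KK^{n\times n})$ for which $\chi_\Delta$ has a zero on $i\RR$.
\end{proposition}

\begin{proof}
Call this infimum $\tilde r$. Obviously $r_{\KK,p}\le\tilde r$. Let $\|\Delta\|_p<\tilde r$. By Lemma~\ref{lem:hurwitz}, $|\chi_{\vartheta\Delta}(i\omega)|$ is bounded away from zero for $\vartheta\in[0,1]$ and $\omega\in\RR$. The matrices $K+L\Phi(\vartheta\Delta-i\omega\Lambda^{-1})$ are uniformly bounded by \eqref{eq:gauge}, and therefore so are their inverses. The equation $(i\omega-\cA_{\vartheta\Delta})x=f$ reads
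\[
w'=(\vartheta\Delta-i\omega\Lambda^{-1})w+f,\qquad Kw(0)+Lw(1)=0.
\]
Its transition matrices have norm at most $e^{\|\Delta\|_1}$, because $g_\omega$ is unitary. Variation of constants gives $\|(i\omega-\cA_{\vartheta\Delta})^{-1}\|\le M$ with $M$ independent of $\vartheta$ and $\omega$.

Suppose that $(\Sigma^{\vartheta\Delta})$ is stable. Its resolvent is bounded on the right half-plane, and by the Phragm\'en--Lindel\"of principle the bound is $M$. A Neumann series and the Gearhart--Pr\"uss theorem show that $(\Sigma^{\vartheta'\Delta})$ is stable whenever $|\vartheta'-\vartheta|M\|\Delta\Lambda\|_\infty\le1/2$. Finitely many such steps lead from $\vartheta=0$ to $\vartheta=1$.
\end{proof}

Lemma~\ref{lem:hurwitz} and \eqref{eq:gauge} also give the following tool for upper bounds.

\begin{corollary}\label{cor:limit}
Let $(\Delta_\nu)$ be bounded in $L^\infty([0,1];\KK^{n\times n})$, and let $e^{-i\omega_\nu T}\to g$ and $g_{\omega_\nu}\Delta_\nu g_{\omega_\nu}^*\wto\Gamma$. If $K+Lg\Phi(\Gamma)$ is singular, then $r_{\KK,p}\le\limsup_\nu\|\Delta_\nu\|_p$.
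\end{corollary}

\section{Volumes and angles for linear differential equations}\label{sec:ode}
We first recall the estimate for one vector \cite[Thm.~3.1]{Lak}. Every Lipschitz curve $z$ in $\CC^n\setminus\{0\}$ satisfies
\begin{equation}\label{eq:vector}
d\big(z(0),z(1)\big)\le\int_0^1\frac{|z'|}{|z|}\,d\xi.
\end{equation}
To see this, write $z=e^{\varrho}u$ with $\varrho$ real and $|u|=1$, note that $|z'|^2/|z|^2=\varrho'^2+|u'|^2$, and use the triangle inequality in $\RR^2$. Conversely, given $a,b\ne0$, let $u$ run at constant speed along a shortest great-circle arc from $a/|a|$ to $b/|b|$. The curve $\gamma(\xi):=|a|^{1-\xi}|b|^\xi u(\xi)$ joins $a$ to $b$ and satisfies $|\gamma'|=d(a,b)|\gamma|$. We call it a \emph{spiral} from $a$ to $b$. It is real if $a$ and $b$ have nonnegative entries.

The next result extends this estimate to subspaces. Metrics built from the angles alone are studied in \cite{QZL}. The extremal matrix combines the direct rotation of Davis and Kahan \cite{DK} with a dilation in each plane of rotation.

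\begin{proposition}\label{prop:volume}
Let $F\subset\KK^n$ be a subspace of dimension $k\ge1$, and let $r\ge0$.
\begin{enumerate}
\item[(a)] If $\Delta\in L^\infty([0,1];\KK^{n\times n})$ and $\|\Delta\|_1\le r$, then the principal angles $\varphi_j$ between $F$ and $\Phi(\Delta)F$ are at most $r$, and
\begin{equation}\label{eq:volume}
\log\vol\big(\Phi(\Delta)|F\big)\le\sum_{j=1}^k\sqrt{r^2-\varphi_j^2}.
\end{equation}
\item[(b)] Let $E\subset\KK^n$ have dimension $k$, and let its principal angles $\varphi_j$ with $F$ be at most $r$. There is a normal matrix $\Delta\in\KK^{n\times n}$ of norm $r$ and rank at most $2k$ such that $e^\Delta F=E$ and equality holds in \eqref{eq:volume}.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let the columns of $V_0$ be an orthonormal basis of $F$, and let $Y'=\Delta Y$, $Y(0)=V_0$. Put
\[
V:=Y(Y^*Y)^{-1/2},\qquad\Pi:=VV^*,\qquad\Pi_0:=V_0V_0^*,\qquad S:=V^*\Pi_0V.
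\]
Let $\varphi_j(\xi)$ be the ordered principal angles between $F$ and the range of $Y(\xi)$. The eigenvalues of $S$ are $\cos^2\varphi_j$. The numbers $\cos\varphi_j$ and $\sin\varphi_j$ are the ordered singular values of $\Pi_0V$ and $(I-\Pi_0)V$. Hence each $\varphi_j$ is Lipschitz, with $\varphi_j(0)=0$.

Fix $\xi\in(0,1)$ at which $Y'=\Delta Y$ holds and all $\varphi_j$ are differentiable. At this point
\[
V'=(I-\Pi)\Delta V+V\Omega,\qquad\Omega:=V^*V'=-\Omega^*.
\]
Choose $\xi_\nu\to\xi$, $\xi_\nu\ne\xi$, and ordered orthonormal eigenbases $(c_j^\nu)$ of $S(\xi_\nu)$ which converge. The limit $(c_j)$ is an orthonormal eigenbasis of $S(\xi)$, and
\[
c_j^*\big(S(\xi_\nu)-S(\xi)\big)c_j^\nu=\big(\cos^2\varphi_j(\xi_\nu)-\cos^2\varphi_j(\xi)\big)\,c_j^*c_j^\nu.
\]
Dividing by $\xi_\nu-\xi$ gives $(\cos^2\varphi_j)'=c_j^*S'c_j$. Let $v_j:=Vc_j$. Since $\Re c_j^*S\Omega c_j=\cos^2\varphi_j\,\Re c_j^*\Omega c_j=0$, we obtain
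\[
(\cos^2\varphi_j)'=2\Re v_j^*\Pi_0(I-\Pi)\Delta v_j.
\]
Moreover,
\[
|(I-\Pi)\Pi_0v_j|^2=c_j^*Sc_j-|Sc_j|^2=\cos^2\varphi_j\sin^2\varphi_j.
\]
Thus $|\varphi_j'|\le|(I-\Pi)\Delta v_j|$ if $0<\varphi_j(\xi)<\pi/2$. In the remaining cases $\varphi_j$ has an extremum at $\xi$, so $\varphi_j'=0$ and the same bound holds. As $v_j$ is a unit vector in the range of $\Pi$,
\[
|v_j^*\Delta v_j|^2+\varphi_j'^2\le|\Delta v_j|^2\le\|\Delta\|^2.
\]
With $\alpha_j:=(\|\Delta\|^2-\varphi_j'^2)^{1/2}$ it follows that, almost everywhere,
\[
\tfrac12(\log\det Y^*Y)'=\Re\tr(V^*\Delta V)=\sum_j\Re v_j^*\Delta v_j\le\sum_j\alpha_j.
\]
The vector $(\alpha_j,\varphi_j')\in\RR^2$ has length $\|\Delta\|$, so $\big(\int_0^1\alpha_j\big)^2+\varphi_j(1)^2\le r^2$. Integrating the previous inequality proves (a).

(b) By the singular value decomposition there are orthonormal bases $(f_j)$ of $F$ and $(\tilde f_j)$ of $E$ with $f_j^*\tilde f_j=\cos\varphi_j$ and $f_l^*\tilde f_j=0$ for $l\ne j$. For $\varphi_j>0$ let $u_j:=(\tilde f_j-\cos\varphi_jf_j)/\sin\varphi_j$. The vectors $f_j$ and $u_j$ together are orthonormal. Put $a_j:=(r^2-\varphi_j^2)^{1/2}$ and define
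\[
\Delta f_j:=a_jf_j+\varphi_ju_j,\qquad\Delta u_j:=a_ju_j-\varphi_jf_j
\]
if $\varphi_j>0$, and $\Delta f_j:=rf_j$ if $\varphi_j=0$. Let $\Delta$ vanish on the orthogonal complement of these vectors. On their span, $\Delta$ is $r$ times a unitary map. Finally $e^\Delta f_j=e^{a_j}\tilde f_j$, which gives the claim.
\end{proof}

\section{Formulas for the stability radii}\label{sec:formulas}
For $T=I$, the system \eqref{eq:sys} is stable if and only if $\rho(A\Phi(\Delta))<1$. This is \cite[Prop.~1.2]{HJW}, with our $\Delta$ in the role of $P_0$ and no feedback. The following proposition determines how large this spectral radius can become.

\begin{proposition}\label{prop:growth}
Let $A\in\KK^{n\times n}$, $r\ge0$ and $\sigma\in\RR$. Then these assertions are equivalent:
\begin{enumerate}
\item There is $\Delta\in L^\infty([0,1];\KK^{n\times n})$ with $\|\Delta\|_1\le r$ and $\rho(A\Phi(\Delta))\ge e^\sigma$.
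\item There is $E\in\cE_\KK$, of dimension $k$, with $\varphi_k\le r$ and $\sum_j(r^2-\varphi_j^2)^{1/2}\ge\ell+k\sigma$.
\item There is a normal matrix $\Delta\in\KK^{n\times n}$ with $\|\Delta\|=r$ and $\rho(Ae^\Delta)\ge e^\sigma$, of rank at most $2$ if $\KK=\CC$ and at most $4$ if $\KK=\RR$.
\end{enumerate}
\end{proposition}

\begin{proof}
``1.$\Rightarrow$2.'': The matrix $\Phi(\Delta)A$ has the same spectrum as $A\Phi(\Delta)$. Take an eigenvalue $\zeta$ with $|\zeta|\ge e^\sigma$. If $\zeta\in\KK$, let $E$ be spanned by an eigenvector in $\KK^n$. Otherwise let $E$ be the real plane spanned by the real and imaginary parts of an eigenvector. In both cases $\Phi(\Delta)AE=E$, so $E\in\cE_\KK$, and
\[
k\sigma\le\log|\zeta|^k=\log\vol\big(\Phi(\Delta)A|E\big)=\log\vol\big(\Phi(\Delta)|AE\big)-\ell.
\]
Now apply Proposition~\ref{prop:volume}(a) to $F=AE$.

``2.$\Rightarrow$3.'': Take $\Delta$ from Proposition~\ref{prop:volume}(b) with $F=AE$. Then $E$ is invariant under $e^\Delta A$, and the determinant of the restriction has modulus at least $e^{k\sigma}$. So one of its eigenvalues has modulus at least $e^\sigma$.

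``3.$\Rightarrow$1.'' holds because $\Phi(\Delta)=e^\Delta$ for constant $\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equal}]
The case $A=0$ is clear. Otherwise $\cE_\KK\ne\emptyset$. We may rewrite \eqref{eq:delta} as
\[
\delta(E)=\min\Big\{\max_j(a_j^2+\varphi_j^2)^{1/2}:a\in\RR^k,\ \sum_ja_j\ge\ell\Big\}.
\]
Hence $\delta$ is continuous, and $\delta(E)\ge\ell/k\to\infty$ as $\vol(A|E)\to0$. Grassmannians are compact, so $\delta$ attains its minimum on $\cE_\KK$. Now use Proposition~\ref{prop:growth} with $\sigma=0$, together with $\|\Delta\|_1\le\|\Delta\|_p$, which is an equality for constant $\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complex}]
Suppose that $\chi_\Delta(i\omega)=0$. By \eqref{eq:gauge} there is $a\ne0$ with $Ka+Le^{-i\omega T}b=0$ for $b:=\Phi(g_\omega\Delta g_\omega^*)a$. Inequality \eqref{eq:vector} gives $d(a,b)\le\|\Delta\|_1\le\|\Delta\|_p$. With Proposition~\ref{prop:axis} this proves ``$\ge$'' in \eqref{eq:rC}.

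Conversely, let $Ka+Lgb=0$ with $a,b\neq0$ and $e^{-i\omega_\nu T}\to g$. Let $\gamma$ be a spiral from $a$ to $b$ and $\Gamma:=\gamma'\gamma^*/|\gamma|^2$. Then $\|\Gamma(\xi)\|=d(a,b)$ and $\Phi(\Gamma)a=b$. Corollary~\ref{cor:limit} with $\Delta_\nu:=g_{\omega_\nu}^*\Gamma g_{\omega_\nu}$ proves ``$\le$''. A finite infimum is attained, because the triples $(a,b,g)$ with $|a|=1$ and $d(a,b)\le c$ form a compact set.

For rationally independent $\tau_j$ we have $\GG=\TT^n$ by Kronecker's theorem. This use of it is familiar from difference equations \cite[Sec.~9.6]{HV}. Formula \eqref{eq:rCind} now follows from $\min_{g\in\TT^n}d(a,g^*b)=d(\abs a,\abs b)$.
\end{proof}

\begin{remark}\label{rem:P0}
Consider a network of \cite{HJW} with nominal term $P_0$, and let $P'=P_0P$, $P(0)=I$. If $P_0$ is replaced by $P_0+\tilde\Delta$, the variable $P^{-1}x$ solves \eqref{eq:sys} with $T=I$, with $LP(1)$ in place of $L$, and with $\Delta=P^{-1}\tilde\Delta P$. Thus Theorem~\ref{thm:equal}, applied to $A=-K^{-1}LP(1)$, gives the radii for the norm $\|P^{-1}\tilde\Delta P\|_p$. This norm equals $\|\tilde\Delta\|_p$ if $P_0+P_0^*$ is a scalar function times $I$. In general the two differ by a factor of at most $\max_\xi\|P(\xi)\|\|P(\xi)^{-1}\|$.

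For arbitrary $P_0$ and the norm $\|\tilde\Delta\|_\infty$, a comparably simple formula should not be expected. Let $n=2m$, $A=\left[\begin{smallmatrix}0&M\\0&0\end{smallmatrix}\right]$ and $P=\diag(e^{s_1},\dots,e^{s_m},e^{-s_1},\dots,e^{-s_m})$, where $s_j$ is the tent function of height $H$ on $[\frac{j-1}m,\frac jm]$. Conjugation by $P$ multiplies the entries $(m+j,j)$ by $e^{2s_j}$ and all others by at most $e^H$. With $c_H:=\int_0^1e^{2s_1}$ we have $e^H/c_H\to0$ as $H\to\infty$. So $\|\tilde\Delta\|_\infty\le t/c_H$ implies, by \eqref{eq:gronwall},
\[
\Phi(P^{-1}\tilde\Delta P)=\begin{bmatrix}I&0\\ \diag\zeta&I\end{bmatrix}+o(1),\qquad|\zeta_j|\le t,
\]
and all such $\zeta$ occur. Hence $c_H$ times the complex radius tends to the reciprocal of $\max_{|\zeta_j|\le1}\rho(M\diag\zeta)$. This maximum is a structured singular value, whose computation is NP-hard \cite{TO}.
\end{remark}

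\section{Comparison of the real and the complex radius}\label{sec:ratio}
In \eqref{eq:gauge} the entry $\Delta_{jl}$ is multiplied by $e^{i\omega(\tau_j-\tau_l)h}$. If $\tau_j\ne\tau_l$ and $\omega$ is large, a real entry that oscillates at the same frequency therefore acts on average like a complex one. We use two elementary facts. First, $h$ is bi-Lipschitz, so the Riemann--Lebesgue lemma gives
\begin{equation}\label{eq:RL}
e^{i\omega h}\wto0\qquad\text{as }|\omega|\to\infty.
\end{equation}
Second, by compactness $e^{-i\omega T}$ returns arbitrarily close to $I$ for arbitrarily large $\omega$. Hence each $g\in\GG$ is a limit of $e^{-i\omega_\nu T}$ with $\omega_\nu\to\infty$.

\begin{lemma}\label{lem:real}
Let the $\tau_j$ be pairwise distinct, and let $\Gamma\in L^\infty([0,1];\CC^{n\times n})$ have real diagonal part $\Gamma_{\rm d}$. Then $\cR_\omega\Gamma:=2\Re(g_\omega^*\Gamma g_\omega)-\Gamma_{\rm d}$, with the real part taken entrywise, is real and satisfies $\|\cR_\omega\Gamma\|\le2\|\Gamma\|_F$ pointwise. Moreover, $g_\omega(\cR_\omega\Gamma)g_\omega^*\wto\Gamma$ as $\omega\to\infty$.
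\end{lemma}

\begin{proof}
The entries of $\cR_\omega\Gamma$ have modulus at most $2|\Gamma_{jl}|$. The diagonal part of $g_\omega(\cR_\omega\Gamma)g_\omega^*$ is $\Gamma_{\rm d}$, and its other entries are $\Gamma_{jl}+e^{2i\omega(\tau_j-\tau_l)h}\,\overline{\Gamma_{jl}}$. Apply \eqref{eq:RL}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ratio}(a)]
\emph{Distinct speeds.} We may assume $r:=r_\CC<\infty$. Let $(a,b,g)$ attain \eqref{eq:rC}, and let $\gamma$ be a spiral from $a$ to $b$. Let $l=l(\xi)$ be the first index that maximizes $|\gamma_l(\xi)|$, so that $|\gamma_l|\ge|\gamma|/\sqrt n$. With the standard basis vectors $e_j$, define
\[
\beta(\xi):=-\int_0^\xi\frac1{\tau_l}\Im\frac{\gamma_l'}{\gamma_l},\qquad z:=e^{i\beta T}\gamma,\qquad\Gamma:=\frac{z'e_l^\top}{z_l}.
\]
Then $z'=\Gamma z$, so $\Phi(\Gamma)a=e^{i\beta(1)T}b$. The only diagonal entry of $\Gamma$ that can be nonzero is $\gamma_l'/\gamma_l+i\beta'\tau_l$, and it is real. From $|\beta'|\le\sqrt n\,r\|T^{-1}\|$ we get
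\[
\|\Gamma\|_F\le\sqrt n\,\big(r+|\beta'|\|T\|\big)\le2n\|T\|\|T^{-1}\|\,r.
\]
Choose $\omega_\nu\to\infty$ with $e^{-i\omega_\nu T}\to ge^{-i\beta(1)T}\in\GG$. Lemma~\ref{lem:real} and Corollary~\ref{cor:limit}, applied to $\Delta_\nu:=\cR_{\omega_\nu}\Gamma$, give the stated constant.

\emph{Two equal speeds.} After relabelling, and reflecting $\xi$ if necessary, we have $\tau_1=\tau_2>0$. Write $\hat w:=(w_1,w_2)^\top$ for $w=\Lambda x$. For $N\ge1$ and $\eps>0$ impose
\begin{equation}\label{eq:Aeps}
\hat w(0)=A_\eps\hat w(1),\qquad A_\eps:=e^{-\eps}\begin{bmatrix}0&-N\\1/N&0\end{bmatrix},
\end{equation}
and let every other component vanish at its inflow end. This system is stable. For $c:=2\sinh(\eps)/N$ the matrix $A_\eps\left[\begin{smallmatrix}1&0\\ic&1\end{smallmatrix}\right]$ has the eigenvalue $-i$. So $\Delta=ic\,e_2e_1^\top$ is destabilizing, and
\begin{equation}\label{eq:sinh}
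r_\CC\le2\sinh(\eps)/N.
\end{equation}

We claim that $r_{\RR,1}\ge\eps/2$ for fixed $N$ and small $\eps$. Suppose that $\Delta$ is real, $\|\Delta\|_1\le\eps/2$ and $\chi_\Delta(i\omega)=0$. The constants below depend only on $n$ and $N$. Let $z=g_\omega\Lambda x$ for an eigenfunction $x$, normalized by $|z(0)|=1$. Then $z'=g_\omega\Delta g_\omega^*z$, so $z(\xi)=z(0)+O(\eps)$. Each $z_j$ with $j\ge3$ vanishes at an endpoint and is therefore $O(\eps)$. In particular $|\hat z(0)|\ge1/2$. The upper left $2\times2$ block $\hat\Delta$ of $\Delta$ is unchanged by conjugation with $g_\omega$. Hence $\hat z(1)=\Phi(\hat\Delta)\hat z(0)+O(\eps^2)$, and \eqref{eq:Aeps} yields
\[
(e^{i\omega\tau_1}-M)\hat z(0)=O(\eps^2),\qquad M:=A_\eps\Phi(\hat\Delta).
\]
The real matrix $M$ is $O(\eps)$-close to $A_0$, whose eigenvalues are $\pm i$. So $M$ has bounded eigenprojections and two conjugate eigenvalues of modulus $\sqrt{\det M}\le e^{-\eps/2}$. It follows that $\|(e^{i\omega\tau_1}-M)^{-1}\|=O(1/\eps)$, and thus $\hat z(0)=O(\eps)$. This is a contradiction, and Proposition~\ref{prop:axis} proves the claim.

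Together with \eqref{eq:sinh} we obtain $\liminf_{\eps\to0}r_{\RR,p}/r_\CC\ge N/4$, and $N$ is arbitrary.
\end{proof}

Now let the $\tau_j$ be rationally independent, and let $dg$ be the normalized Haar measure on $\TT^n$. For continuous $f$ on $\TT^n$,
\begin{equation}\label{eq:equi}
f(Ug_\omega(\cdot))\wto\int_{\TT^n}f\,dg\qquad\text{as }|\omega|\to\infty,
\end{equation}
and for each test function the convergence is uniform in $U\in\TT^n$. For characters this is \eqref{eq:RL}, and the general case follows by uniform approximation.

We write $g=\diag(e^{i\theta_1},\dots,e^{i\theta_n})$. A \emph{pattern} is a continuous map $R:\TT^n\to\RR^{n\times n}$ with $R(g^*)=R(g)$. Its average
\[
\langle R\rangle:=\int_{\TT^n}gR(g)g^*\,dg=\Big[\int_{\TT^n}R_{jl}(g)\cos(\theta_j-\theta_l)\,dg\Big]_{j,l}
\]
is a real matrix. The constants $\kappa_p$ arise in the next lemma.

\begin{lemma}\label{lem:pattern}
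Let $\kappa>\kappa_p$ and $v,y\in\RR^n$ with $v\ne0$. There is a pattern $R$ with $\langle R\rangle v=y$ and $\|R\|_{L^p(\TT^n)}\le\kappa|y|/|v|$.
\end{lemma}

\begin{proof}
We may assume $|v|=1$. Let $\mathcal C\subset\RR^n$ be the convex set of all $\langle R\rangle v$, where $R$ is a pattern and the $L^p$-norm of $\|R\|_F$ is at most one. For a unit vector $u$, the number $u^\top\langle R\rangle v$ is the pairing of $R$ with the continuous even matrix function $[u_jv_l\cos(\theta_j-\theta_l)]_{j,l}$. By duality,
\[
\sup_{c\in\mathcal C}u^\top c=\|W\|_{L^q(\TT^n)},\qquad W^2:=\sum_{j,l}u_j^2v_l^2\cos^2(\theta_j-\theta_l).
\]
The weights $u_j^2v_l^2$ sum to one. For $1\le q\le2$, concavity of $t\mapsto t^{q/2}$ gives
\[
\int W^q\,dg\ge\sum_{j,l}u_j^2v_l^2\int|\cos(\theta_j-\theta_l)|^q\,dg\ge\kappa_p^{-q}.
\]
For $2\le q<\infty$ we have $\|W\|_{L^q}\ge\|W\|_{L^2}\ge1/\sqrt2$. For $q=\infty$ we use $W(I)=1$. In every case the support function of $\mathcal C$ is at least $1/\kappa_p$ on the unit sphere. So the closure of $\mathcal C$ contains the ball of radius $1/\kappa_p$. By convexity, $\mathcal C$ contains the interior of this ball. Scaling and $\|R\|\le\|R\|_F$ finish the proof.
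\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ratio}(b)]
\emph{The upper bound.} Let $r:=r_\CC<\infty$ be attained in \eqref{eq:rCind} by $a=U_a\abs a$ and $b=U_b\abs b$, where $U_a,U_b\in\TT^n$. Let $\gamma$ be the real spiral from $\abs a$ to $\abs b$. Fix $\kappa>\kappa_p$ and $\eps>0$.

Apply Lemma~\ref{lem:pattern} to $v=\gamma(\xi)$ and $y=\gamma'(\xi)$ for each $\xi$. By continuity and compactness, there are a finite partition of $[0,1]$ into intervals $J_m$ and patterns $R_m$ such that
\[
\|R_m\|_{L^p(\TT^n)}\le\kappa r,\qquad|\gamma'-\langle R_m\rangle\gamma|\le\eps|\gamma|\quad\text{on }J_m.
\]
On $J_m$ put $Z:=(\gamma'-\langle R_m\rangle\gamma)\gamma^\top/|\gamma|^2$ and $\Gamma:=U_a(\langle R_m\rangle+Z)U_a^*$. Then $\|Z\|_F\le\eps$ and $(U_a\gamma)'=\Gamma U_a\gamma$. Thus $g\Phi(\Gamma)a=b$ for $g:=U_bU_a^*$, and $K+Lg\Phi(\Gamma)$ is singular.

Choose $\omega_\nu\to\infty$ with $e^{-i\omega_\nu T}\to g$. The diagonal of $U_aZU_a^*$ is real, so we may define the real perturbations
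\[
\Delta_\nu:=R_m(U_a^*g_{\omega_\nu})+\cR_{\omega_\nu}(U_aZU_a^*)\quad\text{on }J_m.
\]
They are bounded in $L^\infty$. By \eqref{eq:equi} and Lemma~\ref{lem:real}, $g_{\omega_\nu}\Delta_\nu g_{\omega_\nu}^*\wto\Gamma$. Furthermore, $\limsup_\nu\|\Delta_\nu\|_p\le\kappa r+2\eps$. This is immediate for $p=\infty$, and for $p<\infty$ it follows from \eqref{eq:equi} with $f=\|R_m\|^p$. Corollary~\ref{cor:limit} gives $r_{\RR,p}\le\kappa r+2\eps$. Let $\kappa\to\kappa_p$ and $\eps\to0$.

\emph{Optimality.} For $p=1$ there is nothing to show, so let $q<\infty$. We build a network that responds weakly at low frequencies. Fix $m\ge1$ and $\eta>0$, let $n=m+2$, and choose rationally independent $\tau_1,\dots,\tau_{m+1}>0$. Put
\[
f(\theta):=\Big(\frac1m\sum_{j=1}^m\cos^2\theta_j\Big)^{1/2},\qquad
S(\omega):=\sup_{\psi\in\RR^m}\Big\|f\big((\omega(\tau_j-\tau_{m+1})h+\psi_j)_{j\le m}\big)\Big\|_{L^q(0,1)}\le1,
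\]
and let $s_m$ be the $L^q$-norm of $f$ on the $m$-torus. The differences $\tau_j-\tau_{m+1}$ are rationally independent. By \eqref{eq:equi} there is $\omega_0>0$ with $S(\omega)\le s_m+\eta$ for $|\omega|\ge\omega_0$. Choose $\tau_n\in(0,\eta/\omega_0)$ so that $\tau_1,\dots,\tau_n$ are rationally independent. Then
\begin{equation}\label{eq:filter}
|1-e^{-i\omega\tau_n}|\,S(\omega)\le2(s_m+\eta)\qquad\text{for all }\omega\in\RR.
\end{equation}
Let $u:=m^{-1/2}(e_1+\dots+e_m)$. For $N\ge1$ set
\[
B:=(e_{m+1}+e_n)u^\top-e_{m+1}e_n^\top,\qquad D:=\diag(1,\dots,1,N^2,N),\qquad K:=I,\qquad L:=-DBD^{-1}.
\]
This network has no cycle. Its solutions vanish after a fixed finite time, so it is stable.

The vectors $a:=2N^2e_{m+1}+Ne_n$ and $b:=u+2N^2e_{m+1}-Ne_n$ satisfy $Ka+Lb=0$. The segment from $\abs a$ to $\abs b$ has length one, and its points have norm at least $2N^2$. By \eqref{eq:rCind} and \eqref{eq:vector},
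\[
r_\CC\le\frac1{2N^2}.
\]

Now let $\Delta$ be real with $\|\Delta\|_p\le cN^{-2}$, where $c:=1/(2s_m+4\eta)$. Put $\zeta_j:=N^2\Delta_{j,m+1}$ for $j\le m$. The $L^p$-norm of $|\zeta|$ is at most $c$. Conjugation by $D$ multiplies all other entries of $\Delta$ by at most $N$. Hence
\[
D^{-1}\Delta D=\sum_{j\le m}\zeta_je_je_{m+1}^\top+O(1/N)\quad\text{in }L^1.
\]
Products of the matrices $e_je_{m+1}^\top$, $j\le m$, vanish. So \eqref{eq:gronwall} and \eqref{eq:gauge} give, uniformly in $\omega$ and $\Delta$,
\[
\chi_\Delta(i\omega)=\det\Big(I-Be^{-i\omega T}\Big(I+\sum_{j\le m}y_je_je_{m+1}^\top\Big)\Big)+O(1/N),\qquad
y_j:=\int_0^1\zeta_je^{i\omega(\tau_j-\tau_{m+1})h}\,d\xi.
\]
The first $m$ rows of $B$ vanish. With $y:=m^{-1/2}\sum_je^{-i\omega\tau_j}y_j$, the determinant therefore equals
\[
\det\begin{bmatrix}1-y&e^{-i\omega\tau_n}\\-y&1\end{bmatrix}=1-(1-e^{-i\omega\tau_n})\,y.
\]
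Choose $\psi_0$ with $|y|=\Re(e^{i\psi_0}y)$. Since $\zeta$ is real, the Cauchy--Schwarz and H\"older inequalities give
\[
|y|=\int_0^1m^{-1/2}\sum_{j\le m}\zeta_j\cos\big(\omega(\tau_j-\tau_{m+1})h+\psi_0-\omega\tau_j\big)\,d\xi\le c\,S(\omega).
\]
By \eqref{eq:filter},
\[
|\chi_\Delta(i\omega)|\ge1-\frac{s_m+\eta}{s_m+2\eta}-O(1/N),
\]
which is positive for large $N$. Proposition~\ref{prop:axis} yields $r_{\RR,p}\ge cN^{-2}$, and thus $r_{\RR,p}/r_\CC\ge1/(s_m+2\eta)$. For $p\ge2$ take $m=1$, where $s_1=1/\kappa_p$. For $1<p<2$ let $m\to\infty$, where $s_m\to1/\sqrt2$ by the law of large numbers. As $\eta$ is arbitrary, $\kappa_p$ is optimal.
\end{proof}

\section{Examples}\label{sec:ex}
\subsection{A loop of two edges}\label{sec:ex1}
Let $n=2$, $T=I$ and $A=A_\eps$ as in \eqref{eq:Aeps}. The only real plane is $\RR^2$. It has $\varphi_1=\varphi_2=0$ and $\ell=2\eps$, so $\delta(\RR^2)=\eps$. For the line through $(\cos t,\sin t)^\top$,
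\[
\cot\varphi_1=\frac{(N-1/N)\,|\sin t\cos t|}{N^{-1}\cos^2t+N\sin^2t}\le\frac{N-1/N}2,
\]
that is, $\varphi_1\ge2\arctan(1/N)$. Theorem~\ref{thm:equal} gives
\[
r_{\RR,p}=\eps\qquad\text{whenever }\eps\le2\arctan(1/N).
\]
The choice $N=1$, $\eps=\log2$ is the network of \cite[Sec.~7.1]{HJW}. There every line has $\ell=\log2$, so both in-domain radii equal $\log2$, while the boundary radii are $5/4$ and $3/4$.

Next take $\eps=1/N$, so that $r_{\RR,p}=1/N$. Replace $T$ by $\diag(1,\tau)$ with an irrational $\tau>0$. The system remains stable, since the gain around its only cycle has modulus $e^{-2\eps}$. The group $\GG$ becomes larger, so \eqref{eq:sinh} persists by \eqref{eq:rC}. Theorem~\ref{thm:ratio}(b) now gives
\[
r_{\RR,p}\le\frac\pi N\sinh\frac1N.
\]
The real radius has fallen from $N^{-1}$ to $O(N^{-2})$, however close $\tau$ is to $1$.

\subsection{Two counter-propagating waves}
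Let $\tau_1>0>\tau_2$. For $w=\Lambda x$ impose $w_1(0)=k_0w_2(0)$ and $w_2(1)=k_1w_1(1)$, with real $k_0,k_1$ and $|k_0k_1|<1$. The constraint in \eqref{eq:rC} says that $a\in\CC(k_0,1)^\top$ and $gb\in\CC(1,k_1)^\top$. The vectors $a$ and $b$ can be scaled independently, and $\GG$ produces every relative phase of the two components. Therefore
\[
r_\CC=\frac\pi2-\arctan|k_0|-\arctan|k_1|.
\]
If $k_0k_1\ge0$, this is the angle between the real lines through $(k_0,1)^\top$ and $(1,k_1)^\top$. A constant skew-symmetric $\Delta$ of that norm turns the first line into the second and creates the eigenvalue $0$. So $r_{\RR,p}=r_\CC$ in this case. For $k_0=k_1=0$ we recover the constant $\pi/2$ of \cite{LO}. For the system with one absorbing and one reflecting end in \cite[Ex.~3.2]{KL}, both radii equal $\pi/4$.

\section{Perspectives}\label{sec:persp}
For different speeds we have a general formula for the real radius only when $p=1$ and the travel times are rationally independent. It would be interesting to find one for $p>1$, and for commensurate travel times. We also do not know whether the minimum over planes in Theorem~\ref{thm:equal} can be reduced to a singular value problem with a few scalar parameters, as in \cite{Qiu}. Finally, our proofs use that $\Delta$ is a full matrix that does not depend on time. Couplings restricted to neighbouring edges, and couplings that vary in time, would need other arguments.

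\end{document}
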